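# Last-Iterate Rates of the Modified Combined Relaxation Method for Constrained Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the residual of the last iterate of the modified combined relaxation method on an arbitrary closed convex subset of a Hilbert space. The problem is assumed solvable, and the bifunction is assumed monotone on the whole space and convex in its second argument, with a Lipschitz partial gradient. Suppose that the condition numbers of the auxiliary operators have a finite product, as multiples of the identity do, and that the auxiliary step is sufficiently small. Then, without computational errors, the residual never exceeds a fixed multiple of any earlier value, and it is $o(N^{-1/4})$ after $N$ iterations. The exponent $1/4$ is optimal. Without the two restrictions on the auxiliary operators, we obtain a rate with some positive exponent. The proof also gives a last-iterate rate for the projected extragradient method with a small extrapolation step and arbitrary shorter main steps.

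**Key Words.** Monotone equilibrium problems, combined relaxation methods, last-iterate rates, merit functions, extragradient methods.

## 1. Introduction

Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $\pi_\Omega$ and normal cone $N_\Omega$. For a bifunction $f$ vanishing on the diagonal, the equilibrium problem (EP) asks for $y^*\in\Omega$ with
$$f(y^*,y)\ge0,\qquad\forall y\in\Omega.\tag{1}$$
Write $f'_y$ for the gradient in the second argument, and set $g(x)=f'_y(x,x)$. Konnov (Ref. 1) solved monotone problems of this kind in $R^n$ by a combined relaxation method (CRM). For variational inequalities (VIs), a closely related method is due to Iusem and Svaiter (Ref. 2). Zeng and Yao (Ref. 3) proved weak convergence of the following modification.

**Modified CRM.**

*Step 0.* Take $y_0\in\Omega$, $\alpha,\beta\in(0,1)$, $\gamma\in(0,2)$ and $\tilde\theta\in(0,1]$. Take mappings $A_k:\Omega\to H$ that are $\tau_k'$-strongly monotone and $\tau_k''$-Lipschitz, where $0<\tau'\le\tau_k'\le\tau_k''\le\tau''<\infty$.

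*Step 1.* Find $z_k\in\Omega$ with
$$\langle g(y_k)+\tfrac12(A_kz_k-A_ky_k),x-z_k\rangle\ge0,\qquad\forall x\in\Omega.\tag{2}$$
Put $d_k=y_k-z_k$, and stop if $d_k=0$. Let $\theta_k$ be the largest $\theta\in\{\tilde\theta,\beta\tilde\theta,\beta^2\tilde\theta,\dots\}$ with
$$f(y_k-\theta d_k,y_k)\ge\alpha\theta\langle g(y_k),d_k\rangle.\tag{3}$$

*Step 2.* Put $x_k=y_k-\theta_kd_k$, $f_k=f(x_k,y_k)$, $g_k=f'_y(x_k,y_k)$ and $\lambda_k=\gamma f_k/\|g_k\|^2$. Given $\alpha_k,\beta_k\ge0$ with $\alpha_k+\beta_k\le1$ and an error term $e_k\in\Omega$, set
$$y_{k+1}=(1-\alpha_k-\beta_k)y_k+\alpha_k\pi_\Omega(y_k-\lambda_kg_k)+\beta_ke_k.$$

Near a solution on the boundary of $\Omega$, the denominator $\|g_k\|^2$ need not be small. The main stepsize $\lambda_k$ can then vanish like $\|d_k\|^2$, although the auxiliary stepsize stays fixed. We ask what this mismatch does to the last iterate. Accuracy is measured by the natural residual
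$$\operatorname{res}_s(y)=\|y-\pi_\Omega(y-sg(y))\|,\qquad\operatorname{res}=\operatorname{res}_{1/\tau'}.$$

The usual Fejér argument for such methods (Refs. 3–4) bounds only the smallest residual met so far. The closest last-iterate results known to us concern the extragradient method with two equal stepsizes. Golowich et al. (Ref. 5) obtained the rate $N^{-1/2}$ for unconstrained problems with a Lipschitz Jacobian. Gorbunov, Loizou and Gidel (Ref. 6) removed the assumption on the Jacobian, and Cai, Oikonomou and Zheng (Ref. 7) admitted arbitrary convex constraints. The last two proofs show that $\operatorname{dist}(0,g(y_k)+N_\Omega(y_k))$ is nonincreasing. This fails when the main step is shorter, however small both steps are; see Remark 2.1. For unequal steps, best-iterate bounds are given in Ref. 8.

We construct a merit function that is equivalent to the squared residual and tolerates arbitrarily short main steps. Under the assumptions (B1)–(B4) below, and with $\beta_k=0$, it gives
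$$\operatorname{res}(y_N)=o(N^{-1/4}),$$
provided that $\prod_k\tau_k''/\tau_k'<\infty$ and $\tau'$ is large relative to the Lipschitz constant of $f'_y$ (Theorem 3.1). This estimate cannot be improved, even for affine VIs on a half-space (Theorem 4.1). A separate argument gives a power rate without the two provisos (Theorem 3.2). Finally, for a small extrapolation step and an operator monotone on all of $H$, we extend the rate of Ref. 7 to arbitrary shorter main steps (Corollary 3.1).

## 2. Preliminary Considerations

Our assumptions on the problem are as follows.

- **(B1)** $f:H\times H\to R$ satisfies $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$, and each $f(x,\cdot)$ is convex and differentiable.
- **(B2)** For some $L>0$ and all $x,y,\bar x,\bar y\in H$, we have $\|f'_y(x,y)-f'_y(\bar x,\bar y)\|\le L(\|x-\bar x\|+\|y-\bar y\|)$.
- **(B3)** The EP (1) has a solution $y^*$.

Unlike Ref. 3, we require monotonicity and a Lipschitz bound on the whole space. We do not need differentiability in the first argument, or weak-to-strong continuity of $g$ or $A_k$. In particular, (B1)–(B2) hold for $f(x,y)=\langle g(x),y-x\rangle$ whenever $g:H\to H$ is monotone and $L$-Lipschitz.

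In this section, only (B1)–(B2) are used. By (B1),
$$\langle g(x),y-x\rangle\le f(x,y)\le\langle g(y),y-x\rangle.\tag{4}$$
Thus $g$ is monotone, and it is $2L$-Lipschitz by (B2). The standard inequality for convex functions with Lipschitz gradient (Ref. 9, Theorem 18.15) reads
$$\|f'_y(x,y)-g(x)\|^2\le2LD(x,y),\qquad D(x,y):=f(x,y)-\langle g(x),y-x\rangle.\tag{5}$$

Put $T=g+N_\Omega$. By the contraction principle, a VI on $\Omega$ with a strongly monotone Lipschitz mapping has exactly one solution. Hence (2) is uniquely solvable. Also, for all $x\in H$ and $h>0$, there are $p\in\Omega$ and $v\in T(p)$ with $p+hv=x$.

**Definition 2.1.** A triple $(u,w,\varepsilon)\in\Omega\times H\times[0,\infty)$ is a *certificate* if, for some multiplier $n\in H$,
$$f(\xi,u)+\langle w-n,\xi-u\rangle+\langle n,\zeta-u\rangle\le\varepsilon,\qquad\forall\xi\in H,\ \forall\zeta\in\Omega.\tag{6}$$

If $w\in T(u)$, then $(u,w,0)$ is a certificate with $n=w-g(u)$, by (4). Certificates are a bifunction version of the enlargements of monotone operators. The mixing rule in the next lemma adapts the transportation formula of Ref. 10. Monteiro and Svaiter (Ref. 11) used enlargements and Lipschitz estimates of this kind to analyze averaged iterates.

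**Lemma 2.1.** Let $(u,w,\varepsilon)$ be a certificate with multiplier $n$.

(i) For all $\xi\in\Omega$,
$$f(\xi,u)\le\langle w,u-\xi\rangle+\varepsilon,\qquad\langle n,\xi-u\rangle\le\varepsilon.$$
Moreover, $\|g(u)+n-w\|^2\le8L\varepsilon$.

(ii) Let $v\in T(p)$ and $S=\varepsilon+\langle p-u,v-w\rangle$. Then $S\ge0$ and $\langle n,u-p\rangle\le S$.

(iii) With $p,v,S$ as in (ii) and $t\in[0,1)$, the triple
$$u_t=u+t(p-u),\qquad w_t=w+t(v-w),\qquad\varepsilon_t=(1-t)^2\varepsilon+t(1-t)S$$
is a certificate, and $\|f'_y(u_t,u)-g(u_t)\|^2\le2L(\varepsilon+S)$.

**Proof.** (i) The first two inequalities are the cases $\zeta=\xi$ and $\xi=u$ of (6). The case $\zeta=u$, together with (4), gives
$$\langle g(u)+n-w,u-\xi\rangle-2L\|u-\xi\|^2\le\varepsilon,\qquad\forall\xi\in H.$$
Now choose $u-\xi=(g(u)+n-w)/(4L)$.

(ii) We have $f(p,u)\ge\langle g(p),u-p\rangle\ge\langle v,u-p\rangle$. Insert this in (6), first with $\xi=\zeta=p$ and then with $\xi=p$, $\zeta=u$.

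(iii) Inequality (6) can be written as
$$f(\xi,u)+\langle w-n,\xi\rangle+\langle n,\zeta\rangle\le\varepsilon+\langle w,u\rangle.$$
The left side is convex in $(u,w,n)$. Combine this with the corresponding inequality for $(p,v,0)$, and note that
$$(1-t)(\varepsilon+\langle w,u\rangle)+t\langle v,p\rangle=\varepsilon_t+\langle w_t,u_t\rangle.$$
This proves the first assertion. Since $D\ge0$, part (i) yields
$$(1-t)D(u_t,u)\le(1-t)D(u_t,u)+tD(u_t,p)=(1-t)f(u_t,u)+tf(u_t,p)\le\varepsilon_t.$$
Hence $D(u_t,u)\le\varepsilon+S$, and (5) applies. □

Our merit function is
$$V(y)=\inf\left\{\tfrac1{40}\|y-u\|^2+\tfrac12\|w\|^2+\tfrac45\varepsilon:\ (u,w,\varepsilon)\text{ is a certificate}\right\}.\tag{7}$$

**Lemma 2.2.** The function $\sqrt V$ is $1$-Lipschitz. For every certificate, every $y\in\Omega$ and every $s>0$,
$$\operatorname{res}_s(y)\le(2+2sL)\|y-u\|+s\|w\|+(s\sqrt{8L}+\sqrt s)\sqrt\varepsilon.\tag{8}$$
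If $L\le1$ and $s\le1$, then, with an absolute constant $C$,
$$C^{-1}\operatorname{res}_s(y)\le\sqrt{V(y)}\le(3/s)\operatorname{res}_s(y).\tag{9}$$

**Proof.** The function $\sqrt V$ is an infimum of nonnegative $1$-Lipschitz functions. Put $z=\pi_\Omega(y-sg(y))$. The projection inequality and Lemma 2.1(i) give
$$\|z-u\|^2\le\langle y-u-s(g(y)+n),z-u\rangle+s\varepsilon,$$
$$\|g(y)+n\|\le\|w\|+\sqrt{8L\varepsilon}+2L\|y-u\|.$$
These imply (8), and hence the first inequality in (9). For the second, use the certificate $(z,w,0)$ with $w=g(z)-g(y)+(y-z)/s\in T(z)$. □

The next proposition is the main tool. It imposes no positive lower bound on the stepsize $\lambda$.

**Proposition 2.1.** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\rho,\theta,\nu\in(0,1]$, and suppose that
$$0<s\le\rho/4,\qquad t=\theta s,\qquad0<\lambda\le2(1-\rho)t,\qquad L\le c_0(\rho t)^2.$$
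For $y,z\in\Omega$, put
$$z^0=\pi_\Omega(y-sg(y)),\qquad x=y+\theta(z-y),\qquad\bar g=f'_y(x,y),$$
$$\tilde y=\pi_\Omega(y-\lambda\bar g),\qquad y^+=y+\nu(\tilde y-y).$$
Then
$$V(y^+)\le V(y)+\|z-z^0\|^2.$$

**Proof.** Fix a certificate $(u,w,\varepsilon)$ with multiplier $n$, and put $r=y-u$. Choose $p\in\Omega$ and $v\in T(p)$ with
$$p+v=u+r/20.$$
We use the notation of Lemma 2.1, and set
$$a=p-u+w,\qquad b=v-w,\qquad q=\tilde y-u_\lambda,\qquad h=\nu\lambda.$$
Then $h\le\lambda\le1/2$, and
$$a+b=r/20,\qquad\langle w,b\rangle=\varepsilon-S+\langle a,b\rangle.\tag{10}$$
Let $F$ be the expression in (7) for $y$ and $(u,w,\varepsilon)$. Let $F^+$ be the same expression for $y^+$ and $(u_h,w_h,\varepsilon_h)$. We compare them in terms of the number $\Delta\ge0$ defined by
$$\Delta^2=\|a\|^2+\|b\|^2+\|q-r\|^2+\varepsilon+S.$$

*Step 1: the last two terms of (7).* Since $\varepsilon_h-\varepsilon\le h(S-\frac32\varepsilon)$, identity (10) gives
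$$\tfrac12(\|w_h\|^2-\|w\|^2)+\tfrac45(\varepsilon_h-\varepsilon)\le h\left[\langle a,b\rangle+\tfrac\lambda2\|b\|^2-\tfrac15(\varepsilon+S)\right].\tag{11}$$

*Step 2: the first term of (7).* We have $y-\tilde y=r-q-\lambda(a-w)$. Testing the projection that defines $\tilde y$ at $u_\lambda\in\Omega$, we obtain
$$\langle q-r,q\rangle\le-\lambda\langle a+tb+\bar g-w_t,q\rangle.$$
Because $0\le2t-\lambda<1$, the point
$$\xi=\tfrac12(\tilde y+u_{2t-\lambda})=u_t+q/2$$
lies in $\Omega$. Lemma 2.1(i) for $(u_t,w_t,\varepsilon_t)$ and (4) therefore give
$$-\langle g(\xi)-w_t,q\rangle\le2\varepsilon_t\le2(\varepsilon+S).$$
Put $E=\|\bar g-g(\xi)\|\,\|q\|$. As $\lambda\le1/2$, it follows that
$$\tfrac12(\|q\|^2-\|r\|^2)\le\lambda\left[-\|q-r\|^2-\langle a+tb,q\rangle+2(\varepsilon+S)+E\right].\tag{12}$$
Also $y^+-u_h=(1-\nu)r+\nu q$, so
$$\|y^+-u_h\|^2-\|r\|^2\le\nu(\|q\|^2-\|r\|^2).$$

*Step 3: the sum.* Add $\nu/20$ times (12) to (11), and substitute $q=20(a+b)+(q-r)$. We obtain $F^+-F\le h(Q+E/20)$, where
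$$Q=-\|a\|^2-t\langle a,b\rangle-(t-\tfrac\lambda2)\|b\|^2-\tfrac1{20}\|q-r\|^2-\tfrac1{20}\langle a+tb,q-r\rangle-\tfrac1{10}(\varepsilon+S).$$
Now $t-\lambda/2\ge\rho t$, and
$$t|\langle a,b\rangle|\le\tfrac14\|a\|^2+t^2\|b\|^2,\qquad|\langle a+tb,q-r\rangle|\le\|a\|^2+t^2\|b\|^2+\tfrac12\|q-r\|^2.$$
Since $t\le\rho/4$ and $\rho t\le1/4$, we conclude that
$$Q\le-\tfrac7{10}\|a\|^2-\tfrac{\rho t}2\|b\|^2-\tfrac1{40}\|q-r\|^2-\tfrac1{10}(\varepsilon+S)\le-\tfrac{\rho t}{10}\Delta^2.\tag{13}$$

*Step 4: the term $E$.* Here $C$ denotes absolute constants, and we use $L\le1$. By (10), $\|r\|\le40\Delta$ and $\|q\|\le41\Delta$.

Put $\zeta=z^0-u_s$. Testing the projection that defines $z^0$ at $u_s$ gives
$$\|\zeta\|^2\le\langle r-sa+s(w-n-g(y)),\zeta\rangle+s\langle n,\zeta\rangle.$$
By Lemma 2.1(i)–(ii),
$$\|w-n-g(y)\|\le\sqrt{8L\varepsilon}+2L\|r\|\le C\Delta,$$
$$\langle n,\zeta\rangle=\langle n,z^0-u\rangle+s\langle n,u-p\rangle\le\varepsilon+S\le\Delta^2.$$
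Therefore $\|\zeta\|\le C\Delta$. Since $x-u_t=(1-\theta)r+\theta(z-u_s)$, we get
$$\|x-u_t\|\le C\Delta+\|z-z^0\|.$$
Pass from $\bar g$ to $g(\xi)$ through $f'_y(u_t,u)$ and $g(u_t)$. Assumption (B2) and Lemma 2.1(iii) yield
$$\|\bar g-g(\xi)\|\le L(\|x-u_t\|+\|r\|)+\sqrt{2L}\,\Delta+L\|q\|\le C\sqrt L\,\Delta+L\|z-z^0\|.$$
Consequently, $E\le C\sqrt L\,\Delta^2+\|z-z^0\|^2$.

If $c_0$ is small enough, (13) absorbs the first term of this bound. Thus $V(y^+)\le F^+\le F+\|z-z^0\|^2$. Taking the infimum over certificates completes the proof. □

**Remark 2.1.** One cannot replace $V$ by $\|g\|^2$, even for $\Omega=R^2$ and arbitrarily small $sL$; compare the computer-assisted analysis in Ref. 6. For $\omega>0$, take the monotone mapping
$$g(\xi_1,\xi_2)=(1-\omega\xi_2,\ \omega\xi_1)+4\omega\max\{\xi_2-\xi_1-s/2,0\}\,(-1,1).$$
At $y=0$ we have $\|g(y)\|=1$, and $x=y-sg(y)$ satisfies $g(x)=(1-2\omega s,\omega s)$. For $0<\lambda\le s/2$, the first coordinate of $g(y-\lambda g(x))$ equals $1+\lambda\omega^2s>1$.

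## 3. Modified Combined Relaxation Method and Its Rate of Convergence

We keep the conditions of Ref. 3 on the relaxation parameters.

- **(B4)** $\alpha_k\ge\delta>0$ for all $k$, $\sum_k\beta_k<\infty$, and $\{e_k\}$ is bounded.

If the method stops, then $y_k$ solves (1), by (2) and (4). We therefore consider infinite sequences only. Set
$$h_k=\alpha_k\lambda_k,\qquad R^2=\|y_0-y^*\|^2+\sum_k\beta_k\|e_k-y^*\|^2,\qquad G=\|g(y^*)\|+2LR.$$
Parts (ii)–(iv) of the next lemma are quantitative forms of estimates in Refs. 1 and 3.

**Lemma 3.1.** Let (B1)–(B4) hold.

(i) The ratio $\|d_k\|/\operatorname{res}(y_k)$ and its reciprocal are at most $2+\tau''/\tau'$.

(ii) The number $\theta'=\inf_k\theta_k$ is at least $\min\{\tilde\theta,\beta(1-\alpha)\tau'/(4L)\}$. It equals $\tilde\theta$ if $4L\le(1-\alpha)\tau'$. Moreover,
$$\tfrac12\alpha\theta'\tau'\|d_k\|^2\le f_k\le\theta_k\|g_k\|\,\|d_k\|,\tag{14}$$
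$$\|d_k\|\le2\|g(y_k)\|/\tau_k',\qquad\|g_k-g(y_k)\|\le L\|d_k\|.\tag{15}$$
In particular, $g_k\ne0$.

(iii) For every $u\in\Omega$,
$$\|y_{k+1}-u\|^2\le\|y_k-u\|^2+2h_kf(x_k,u)-(2-\gamma)h_kf_k+\beta_k\|e_k-u\|^2.\tag{16}$$

(iv) We have $\|y_k-y^*\|\le R$, $\|g_k\|\le(1+2L/\tau')G$ and $(2-\gamma)\sum_kh_kf_k\le R^2$. Furthermore,
$$\sum_k\|d_k\|^4\le\frac{4(1+2L/\tau')^2}{\delta\gamma(2-\gamma)\alpha^2\theta'^2}\left(\frac{GR}{\tau'}\right)^2.\tag{17}$$

**Proof.** (i) Put $d=y_k-\pi_\Omega(y_k-g(y_k)/\tau')$ and $p=\frac12(A_ky_k-A_kz_k)$. Then
$$p-g(y_k)\in N_\Omega(z_k),\qquad\tau'd-g(y_k)\in N_\Omega(y_k-d).$$
Hence $\langle p-\tau'd,d-d_k\rangle\ge0$. This gives
$$\tfrac12\tau'\|d_k\|^2+\tau'\|d\|^2\le(\tfrac12\tau''+\tau')\|d_k\|\,\|d\|,$$
which implies both bounds.

(ii) Taking $x=y_k$ in (2) gives $\langle g(y_k),d_k\rangle\ge\tau_k'\|d_k\|^2/2$. With (B2), this proves (15). By (4),
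$$f(y_k-\theta d_k,y_k)\ge\theta\langle g(y_k),d_k\rangle-2L\theta^2\|d_k\|^2\ge\theta(1-4L\theta/\tau')\langle g(y_k),d_k\rangle.$$
Thus (3) holds whenever $4L\theta\le(1-\alpha)\tau'$. The claims on $\theta'$ and the first inequality in (14) follow. The second follows from the convexity of $f(x_k,\cdot)$.

(iii) By nonexpansiveness of $\pi_\Omega$ and convexity of $f(x_k,\cdot)$,
$$\|\pi_\Omega(y_k-\lambda_kg_k)-u\|^2\le\|y_k-u\|^2+2\lambda_k(f(x_k,u)-f_k)+\gamma\lambda_kf_k.$$
Now use the convexity of the squared norm.

(iv) Sum (16) with $u=y^*$, noting that $f(x_k,y^*)\le0$. This gives the first and third bounds. Hence $\|g(y_k)\|\le G$, and (15) gives the second. Finally, (17) follows from (14) and $h_kf_k=\alpha_k\gamma f_k^2/\|g_k\|^2$. □

We can now prove the main result.

**Theorem 3.1.** Let (B1)–(B4) hold, and suppose that
$$\Gamma:=\sum_k(\tau_k''/\tau_k'-1)<\infty.$$
There are $c>0$, depending only on $\alpha,\gamma,\tilde\theta,\tau''/\tau'$, and $C$, depending only on these numbers and on $\Gamma,\delta$, such that the following hold whenever $L\le c\tau'$.

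(i) For all $0\le j\le N$,
$$\operatorname{res}(y_N)\le C\Big(\operatorname{res}(y_j)+\sum_{j\le k<N}\beta_k\|e_k-y_k\|\Big).$$

(ii) For all $N\ge1$,
$$\operatorname{res}(y_N)\le C\Big(\sqrt{GR/\tau'}\;N^{-1/4}+\sum_{N/2\le k<N}\beta_k\|e_k-y_k\|\Big).$$

(iii) If $\beta_k=0$ for all $k$, then $\operatorname{res}(y_N)=o(N^{-1/4})$.

**Proof.** Multiplying $f$ and all $A_k$ by one positive number leaves the iterates, $\operatorname{res}$, $L/\tau'$ and $G/\tau'$ unchanged. We may thus assume that $\tau'=8/\rho$, where $\rho=(2-\gamma)/4$. Put
$$s_k=2/\tau_k'\in[2/\tau'',\rho/4],\qquad\kappa_k=\tau_k''/\tau_k'.$$
Choose $c$ so that $L\le c\tau'$ implies
$$4L\le(1-\alpha)\tau',\qquad L\le c_0(2\rho\tilde\theta/\tau'')^2.$$
Then $\theta_k=\tilde\theta$, $L\le1$ and $Ls_k\le\rho$.

By (15), $\|g_k\|\ge(1-\rho)\|d_k\|/s_k$. Since $\gamma=2-4\rho\le2(1-\rho)^2$, inequality (14) gives
$$\lambda_k\le\gamma\tilde\theta\|d_k\|/\|g_k\|\le2(1-\rho)\tilde\theta s_k.$$
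Therefore Proposition 2.1 applies with $y=y_k$, $z=z_k$, $s=s_k$, $\theta=\tilde\theta$, $\lambda=\lambda_k$ and $\nu=\alpha_k$. Denote its points $z^0,y^+$ by $z_k^0,y_k^+$.

Put $\chi_k=(A_ky_k-A_kz_k)/\tau_k'-d_k$. Expanding the square shows that $\|\chi_k\|^2\le(\kappa_k^2-1)\|d_k\|^2$. Moreover, (2) says that
$$z_k=\pi_\Omega(y_k-s_kg(y_k)+\chi_k),$$
so $\|z_k-z_k^0\|\le\|\chi_k\|$.

By Lemma 3.1(i) and (9) with $s=1/\tau'$, the quantities $\|d_k\|$, $\operatorname{res}(y_k)$ and $\sqrt{V(y_k)}$ are equivalent, with constants depending only on $\gamma$ and $\tau''/\tau'$. Proposition 2.1 now yields
$$V(y_k^+)\le(1+C(\kappa_k-1))V(y_k).$$
Since $y_{k+1}=y_k^++\beta_k(e_k-y_k)$ and $\sqrt V$ is $1$-Lipschitz,
$$\sqrt{V(y_{k+1})}\le\exp(C(\kappa_k-1))\sqrt{V(y_k)}+\beta_k\|e_k-y_k\|.$$
Iterating this inequality proves (i).

Some integer $j\in[N/2,N]$ satisfies
$$\|d_j\|^4\le\frac2N\sum_{k\ge N/2}\|d_k\|^4.$$
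Applying (i) with this $j$ and using (17) proves (ii). The tail of the series (17) tends to zero, which proves (iii). □

The hypothesis on $\Gamma$ holds for $A_k=\tau_kI$ with any sequence $\{\tau_k\}$ in $[\tau',\tau'']$. For the remaining choices of parameters, we have a weaker conclusion.

**Theorem 3.2.** Let (B1)–(B4) hold, with $\beta_k=0$ for all $k$. Then $\operatorname{res}(y_N)=O(N^{-\sigma})$ for some $\sigma>0$ depending only on $\alpha,\beta,\gamma,\tilde\theta,\tau''/\tau'$ and $L/\tau'$.

**Proof.** Rescale so that $\tau'=1$. The positive constants $C_i$ below depend only on the listed parameters. By (14), $h_k\le\gamma\|d_k\|^2/f_k\le C_1$. Fix $N\ge1$, and for $0\le j\le N$ put
$$M_j=1+\sum_{j\le k<N}h_k,\qquad E_j=\|d_N\|^2+\sum_{j\le k<N}h_k\|d_k\|^2.$$

We compare the iterates with a proximal sequence started at time $j$. Set
$$u_j=z_j,\qquad w_j=g(z_j)-g(y_j)+\tfrac12(A_jy_j-A_jz_j)\in T(u_j).$$
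For $k\ge j$, choose $w_{k+1}\in T(u_{k+1})$ with $u_{k+1}+h_kw_{k+1}=u_k$. Monotonicity of $T$ gives
$$\|w_{k+1}\|\le\|w_k\|\le\|w_j\|\le C_2\|d_j\|.$$
Apply (16) with $u=u_{k+1}$, using
$$f(x_k,u_{k+1})\le\langle w_{k+1},u_{k+1}-x_k\rangle,$$
$$\|y_k-u_{k+1}\|^2+2h_k\langle w_{k+1},u_{k+1}-y_k\rangle\le\|y_k-u_k\|^2.$$
Together with (14), this gives
$$\|y_{k+1}-u_{k+1}\|^2-\|y_k-u_k\|^2\le h_k\big(2\|w_j\|\,\|d_k\|-(2-\gamma)f_k\big)\le h_k\big(C_3\|d_j\|^2-C_3^{-1}\|d_k\|^2\big).$$
Sum over $j\le k<N$. Then bound $\|d_N\|$ by Lemma 3.1(i) and (8), applied to the certificate $(u_N,w_N,0)$. The result is
$$E_j\le C_4M_j\|d_j\|^2.\tag{18}$$

For $j<N$, it follows that
$$E_{j+1}=E_j-h_j\|d_j\|^2\le E_j\exp(-h_j/(C_4M_j)).$$
Also $\log(M_j/M_{j+1})\le(1+C_1)h_j/M_j$. Hence
$$E_N\le E_0M_0^{-\mu},\qquad\mu=1/(C_4(1+C_1)).$$

By Lemma 3.1, $E_0$ is bounded independently of $N$, and $h_j\ge c'\|d_j\|^2$ for some $c'>0$ independent of $j$. Thus (18) gives $h_j\ge c'E_N/(C_4M_0)$, and so $M_0^2\ge c'NE_N/C_4$. Therefore $E_N=O((NE_N)^{-\mu/2})$. Since $E_N=\|d_N\|^2$, the assertion holds with $\sigma=\mu/(4+2\mu)$. □

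**Remark 3.1.** The constant $c$ of Theorem 3.1 is small and has not been optimized. In that theorem, the line search accepts its first trial. We do not claim that the exponent of Theorem 3.2 is optimal.

Proposition 2.1 does not depend on the rule for choosing the main step, so it also applies to the extragradient method.

**Corollary 3.1.** There are absolute constants $c,C>0$ with the following property. Let $g:H\to H$ be monotone and $L$-Lipschitz, and let $y^*$ solve the VI for $g$ on $\Omega$. Let $y_0\in\Omega$, $0<\eta\le c/L$ and $0<\lambda_k\le\eta$, and define
$$x_k=\pi_\Omega(y_k-\eta g(y_k)),\qquad y_{k+1}=\pi_\Omega(y_k-\lambda_kg(x_k)).$$
Then, for every $N$,
$$\operatorname{res}_\eta(y_N)\le C\|y_0-y^*\|\Big(\sum_{k=0}^N\lambda_k/\eta\Big)^{-1/2}.$$

**Proof.** Rescale so that $\eta=1/8$. Apply Proposition 2.1 to $f(x,y)=\langle g(x),y-x\rangle$, with $\rho=1/2$, $\theta=\nu=1$, $s=\eta$ and $z=z^0$. For small $c$, it shows that $V(y_k)$ is nonincreasing. By (9),
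$$\operatorname{res}_\eta(y_N)\le C\|y_k-x_k\|,\qquad k\le N.$$
The two projection inequalities, with $\langle g(x_k),x_k-y^*\rangle\ge0$, give
$$\|y_{k+1}-y^*\|^2\le\|y_k-y^*\|^2-\|y_k-y_{k+1}\|^2+2\lambda_k\langle g(x_k),x_k-y_{k+1}\rangle,$$
$$2\eta\langle g(x_k),x_k-y_{k+1}\rangle\le\|y_k-y_{k+1}\|^2-(1-\eta^2L^2)\|y_k-x_k\|^2.$$
Hence $(1-\eta^2L^2)\sum_k(\lambda_k/\eta)\|y_k-x_k\|^2\le\|y_0-y^*\|^2$, and the assertion follows. □

## 4. Sharpness of the Rate

Slow rotations give the lower bound $N^{-1/2}$ for the extragradient method (Ref. 5). We place them on the boundary of a half-space, where the normal component of $g$ shortens the main step of the CRM.

**Theorem 4.1.** Fix $L,\tau>0$ and any admissible $\alpha,\beta,\gamma,\tilde\theta$. Let $A_k=\tau I$, $\tau'=\tau''=\tau$, $\beta_k=0$ and $\alpha_k\in[\delta,1]$, where $\delta>0$. Each of the following is realized by an affine VI on a half-space that satisfies (B1)–(B3).

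(i) Given $G_0,R>0$ and any sufficiently large $N$, there is a three-dimensional problem with $\|g(y^*)\|=G_0$ and a starting point with $\|y_0-y^*\|=R$ such that
$$\operatorname{res}(y_N)\ge\tfrac14\sqrt{G_0R/\tau}\;N^{-1/4}.$$

(ii) Given positive numbers $a_N\to0$, there are a single problem in $\ell^2$ and a starting point such that
$$\limsup_{N\to\infty}N^{1/4}\operatorname{res}(y_N)/a_N=\infty.$$

**Proof.** Let $X$ be $\mathbb C$ or $\ell^2(\mathbb C)$, regarded as a real Hilbert space. Let $W$ multiply the $j$th coordinate by $i\omega_j$, where $0<\omega_j\le L$. Put
$$\Omega=X\times[0,\infty),\qquad g(\zeta,t)=(W\zeta,G_0),\qquad f(x,y)=\langle g(x),y-x\rangle.$$
Then (B1)–(B3) hold with $y^*=0$.

Suppose that $y_k=(\zeta_k,0)$ with $\zeta_k\ne0$, and set $l=2\tilde\theta/\tau$. Then $d_k=(2W\zeta_k/\tau,0)$. Since $W$ is skew, the first trial in (3) is accepted, and
$$x_k=(\zeta_k-lW\zeta_k,0),\qquad f_k=l\|W\zeta_k\|^2,\qquad h_k\le2l\|W\zeta_k\|^2/G_0^2.$$
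The next iterate is $(\zeta_{k+1},0)$, with coordinates
$$\zeta_{k+1}^j=(1-h_kl\omega_j^2-ih_k\omega_j)\zeta_k^j.$$
In particular, the method never stops. Bounding the modulus of each factor below by the positive part of its real part, we obtain
$$|\zeta_N^j|\ge|\zeta_0^j|\Big(1-\frac{2l^2\omega_j^2}{G_0^2}\sum_{k<N}\|W\zeta_k\|^2\Big).\tag{19}$$
Note also that $\operatorname{res}(y_k)=\|W\zeta_k\|/\tau$.

(i) Take $X=\mathbb C$, $\zeta_0=R$ and
$$\omega=(G_0/(2lR))^{1/2}N^{-1/4},$$
which is at most $L$ for large $N$. Since $|\zeta_k|\le R$ by Lemma 3.1(iv), inequality (19) gives $|\zeta_N|\ge R/2$. Thus $\operatorname{res}(y_N)\ge\omega R/(2\tau)$, and $l\le2/\tau$ gives the stated bound.

(ii) Take $X=\ell^2(\mathbb C)$ and $G_0=1$. Choose integers $N_1<N_2<\cdots$ with $N_1^{-1/4}\le L$ and $a_{N_j}\le4^{-j}$. Put $\omega_j=N_j^{-1/4}$ and $\zeta_0^j=2^{-j}$.

By (17), $\sum_k\|W\zeta_k\|^4<\infty$. The Cauchy–Schwarz inequality, applied to tails of this series, gives
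$$\sum_{k<N}\|W\zeta_k\|^2=o(\sqrt N).$$
Hence (19) yields $|\zeta_{N_j}^j|\ge2^{-j-1}$ for all large $j$. For these $j$,
$$N_j^{1/4}\operatorname{res}(y_{N_j})/a_{N_j}\ge2^{j-1}/\tau,$$
which tends to infinity. □
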